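# The Best Polynomial-Time Error in Gaussian Compressed Sensing With a Bounded i.i.d. Prior Is a Fixed Point of State Evolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a signal with bounded i.i.d. entries, each accompanied by prior information, from Gaussian measurements whose number is proportional to the dimension $n$. The noise is Gaussian, with at least inverse-polynomial variance. We prove that the smallest mean squared error attainable in polynomial time, allowing an arbitrarily small increase in the sampling rate, is a fixed point of the state evolution of Bayes approximate message passing (AMP). This number determines the optimal value of every continuous coordinatewise loss through a scalar Gaussian channel. The result needs no hardness assumption, and it holds for every class of decoders closed under polynomial-time reductions in real arithmetic. The main tool is a black-box reduction that runs state evolution backward. For binary signals with noise variance $o(n/\log n)$ and prior log-odds that are constant or have a log-concave density, a dichotomy follows. Any polynomial-time decoder that beats the error of AMP by a fixed margin, however small, yields polynomial-time exact support recovery at every larger sampling rate.**

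***Index Terms*—Support recovery, partial support recovery, prior information, state evolution, average-case reductions.**

## I. Introduction

Suppose that an unknown vector $\boldsymbol x^*\in[0,1]^n$ is observed through

$$\boldsymbol y=\mathbf A\boldsymbol x^*+\boldsymbol z,\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $\boldsymbol z$ has i.i.d. $\mathcal N(0,\sigma_z^2)$ entries. The decoder also holds prior information $\beta_i$ about each entry. In spectrum sensing for cognitive radio, $x_i^*\in\{0,1\}$ records whether band $i$ is occupied, and $\beta_i$ is the probability of occupancy inferred from the past.

Zhang, Mitra, Huang and Michelusi [1] approached this problem by weighted $\ell_1$ minimization. They bounded its sample complexity through a single function of the weights, which they proposed as a predictor of performance. They also introduced the bPRL1 algorithm for binary signals. It rests on the observation that a mostly correct set of bit flips leaves a sparser residual, so that partial recovery might be iterated into exact recovery.

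Their work raises two questions that reach beyond any one algorithm. Does a single number govern the best performance that efficient decoders can draw from a given prior? And how good must partial recovery be before it can be turned into exact recovery? We answer both when $m$ is proportional to $n$.

### A. Prior Work

The support recovery threshold of the Lasso is due to Wainwright [2], whose sufficient condition is extended to general weights in [1]. Reweighting was popularized in [3], and gains from weighting and reweighting were analyzed in [4], [5].

For i.i.d. priors, the benchmark among efficient methods is Bayes AMP [6]–[8]. Its error follows a scalar recursion, called state evolution, and converges to the largest fixed point of that recursion. With unlimited computation, Guo and Verdú [9] predicted that the problem decouples into scalar Gaussian channels and that the optimal error is again a fixed point. The formula for this error was proved in [10], [11]. Those proofs use the exact posterior distribution or the mutual information, and so do not apply to decoders with limited running time.

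The two fixed points can differ, and AMP is then conjectured to be optimal in polynomial time. The rigorous evidence concerns algorithms of a restricted form: convex penalties [12], first-order methods [13] and, in a related matrix model, polynomials of bounded degree [14]. It leaves open whether other efficient algorithms could gain a little over AMP without reaching the next fixed point. For sublinear sparsity, all-or-nothing transitions are known for the optimal estimator [15] and for AMP [16]. For planted clique and related problems, reductions have been used to strengthen weak forms of hardness [17], [18]. We know of no earlier result that places the optimal error of general polynomial-time decoders at a fixed point of state evolution.

### B. Contributions

Under the assumptions of Section I-C, we prove two results.

1) For every class of decoders closed under polynomial-time reductions, the optimal squared error is a fixed point of state evolution. The optimal value of every continuous coordinatewise loss is the Bayes risk of the corresponding scalar channel (Theorem 1). Thus the decoupling principle survives limits on computation, and the budget only decides which fixed point applies.

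2) For binary signals with $\sigma_z^2=o(n/\log n)$ and constant or log-concave prior log-odds, any fixed improvement over AMP implies exact recovery at every larger rate (Theorem 2). Hence AMP has the optimal polynomial-time error at all rates below the polynomial-time threshold for exact recovery. We do not locate that threshold.

The central step converts any decoder of error $e$ into one whose error is a *preimage* of $e$ under state evolution, or smaller. It uses a rotation that confines one coordinate to one measurement, which Reeves and Pfister [10] applied to the posterior mean. It also uses a real-valued search-to-decision lemma in the spirit of [19], [20]. That lemma finds relevant directions from queries to a smoothed function, as in [21], and updates an estimate until a test is fooled, as in [22].

### C. Organization and Notation

Section II presents the reductions and the fixed-point theorem. Section III treats binary signals, and Section IV concludes. All proofs are in the appendices.

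*Model.* The pairs $(x_i^*,\beta_i)$ are i.i.d. with a fixed law $\pi$ on $[0,1]^2$. These pairs, $\mathbf A$ and $\boldsymbol z$ are independent. We write $\sigma_z^2=n\sigma_n^2$ and assume throughout that

$$\sigma_n\to\sigma\in[0,\infty),\qquad \sigma_n\ge n^{-C}\ \text{ for some constant }C.\tag{2}$$

A constant $\sigma_z>0$, as in [1], gives $\sigma=0$. Limits in $n$ may be taken along any fixed infinite set of dimensions. The letter $G$ denotes an independent standard Gaussian variable, and $\mathbf A_i$ is column $i$ of $\mathbf A$.

*Decoders.* A decoder of rate $\delta$ is a sequence of measurable, possibly randomized maps $(\mathbf A,\boldsymbol y,\boldsymbol\beta)\mapsto\hat{\boldsymbol x}\in[0,1]^n$, defined on all inputs with $m=\lfloor\delta n\rfloor$. Its error is $\mathrm{err}=\|\hat{\boldsymbol x}-\boldsymbol x^*\|^2/n$.

A *reduction* is a polynomial-time procedure that may call a given decoder at the same $n$. Its steps are real arithmetic operations, square roots, comparisons, and draws from $\pi$ and from the Gaussian and uniform laws. A nonempty class $\mathcal C$ of decoders is *closed* if every reduction applied to a member gives a member. Examples are polynomial time, time $\exp(O(n^\alpha))$ for a fixed $\alpha>0$, and the class of all decoders.

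*Scalar channel.* A loss is a continuous function $L:[0,1]^2\to[0,1]$, and the $L$-loss of a decoder is $n^{-1}\sum_iL(x_i^*,\hat x_i)$. For $(X,\beta)\sim\pi$ and $\tau\ge0$, put

$$R_L(\tau)=\inf_\psi\ \mathbb E\,L\big(X,\psi(X+\sqrt\tau G,\beta)\big).$$

This function is nondecreasing, since noise can be added. It is continuous at $\tau>0$ by total variation, and at $0$ by uniform continuity of $L$. For squared loss we write it as $\mathrm{mmse}(\tau)$. The state evolution map is

$$F_\delta(e)=\mathrm{mmse}\Big(\frac{\sigma^2+e}{\delta}\Big).$$

Its largest fixed point is denoted by $e_{\rm AMP}(\delta)$. Our proofs use only this definition, and no property of the AMP algorithm.

## II. Fixed-Point Analysis for Arbitrary Decoders

### A. Reductions Between Decoders

We use two exact operations on $M$ measurements. Let $\mathcal B\subset[n]$ be chosen independently of $(\mathbf A,\boldsymbol z)$, with $|\mathcal B|<M$.

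To *eliminate* $\mathcal B$, multiply (1) by an orthogonal matrix that depends only on $\mathbf A_{\mathcal B}$ and whose first $M-|\mathcal B|$ rows annihilate $\mathbf A_{\mathcal B}$. The other columns and the noise keep their law, and they remain independent of $\mathbf A_{\mathcal B}$ and of the signal. The first $M-|\mathcal B|$ rows now measure $\boldsymbol x^*_{\mathcal B^c}$ alone.

To *plant* $\mathcal B$ in such measurements, draw new pairs from $\pi$ and new Gaussian columns for the indices in $\mathcal B$, and add their contribution to $\boldsymbol y$. The result is again an instance of (1).

The first lemma performs one step of state evolution on an arbitrary decoder.

*Lemma 1:* (**Forward Step**): Suppose that a decoder of rate $\delta$ has $\mathbb P(\mathrm{err}\le e)\to1$, where $e>0$. For every loss $L$, $\delta'>\delta$ and $\epsilon>0$, a reduction gives a decoder of rate $\delta'$ whose expected $L$-loss is at most $R_L((\sigma^2+e)/\delta)+\epsilon+o(1)$.

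Appendix A contains the proof.

To reverse this step, consider an unknown $\boldsymbol u\in\mathbb R^N$ with $\|\boldsymbol u\|\le1$. A *sample* is a pair $(\boldsymbol a,t)$ with $\boldsymbol a\sim\mathcal N(\mathbf 0,\mathbf I)$ and $t=\langle\boldsymbol a,\boldsymbol u\rangle+\nu G$, where $\nu>0$. Let $h:\mathbb R^N\times\mathbb R\to[0,1]$ be measurable. An *oracle* for $h$ returns, at any queried point, an independent $[0,1]$-valued variable whose mean is the value of $h$ there. Define

$$S(\boldsymbol c)=\mathbb E\,h\Big(\boldsymbol a,\ \langle\boldsymbol a,\boldsymbol c\rangle+\sqrt{\|\boldsymbol u-\boldsymbol c\|^2+\nu^2}\;G\Big).\tag{3}$$

Thus $S(\boldsymbol u)$ is the mean of $h$ on a true sample. In $S(\boldsymbol c)$, the part of the sample that $\boldsymbol c$ does not explain is replaced by independent noise of the same variance.

**Algorithm 1: Learning From a Test**

**Input:** an oracle for $h$, $2T$ independent samples, and $\Lambda=\lceil\log_2(2T/\min\{\nu,1\})\rceil$.

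Set $\boldsymbol c_0=\mathbf 0$. **For** $j=0,\dots,T-1$:

1. Draw $k$ uniformly from $\{0,\dots,\Lambda-1\}$ and $\zeta$ uniformly from $[2^{-k-1},2^{-k}]$. Let $\varphi=2\arctan\zeta$, whose sine and cosine are rational in $\zeta$.
2. Take a new sample $(\boldsymbol a,t)$. For $\boldsymbol a'\sim\mathcal N(\mathbf 0,\mathbf I)$, put $\boldsymbol a_\varphi=\boldsymbol a\cos\varphi+\boldsymbol a'\sin\varphi$, and let $\hat h$ be the oracle's answer at $(\boldsymbol a_\varphi,\ t+\langle\boldsymbol a_\varphi-\boldsymbol a,\boldsymbol c_j\rangle)$.
3. Average $\hat h\boldsymbol a'$ and $\hat h(\boldsymbol a'\boldsymbol a'^T-\mathbf I)$ over $2N^2$ independent draws of $\boldsymbol a'$ to get $\hat{\boldsymbol g}_1$ and $\hat{\mathbf H}_1$. Repeat with the same $(\boldsymbol a,t,\varphi)$ to get $\hat{\boldsymbol g}_2$ and $\hat{\mathbf H}_2$. Put $\hat{\mathbf Q}=\hat{\boldsymbol g}_1\hat{\boldsymbol g}_2^T+\frac12\hat{\mathbf H}_1\hat{\mathbf H}_2$.
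4. Take another new sample $(\tilde{\boldsymbol a},\tilde t)$. Let $\boldsymbol c_{j+1}$ be the projection onto the unit ball of $\boldsymbol c_j+T^{-1/2}(\tilde t-\langle\tilde{\boldsymbol a},\boldsymbol c_j\rangle)\hat{\mathbf Q}\tilde{\boldsymbol a}$.

**Output:** $\boldsymbol c=\boldsymbol c_J$, with $J$ uniform on $\{0,\dots,T-1\}$.

*Lemma 2:* (**Learning From a Test**): For every $N$, $h$, $\boldsymbol u$ and $\nu$ as above, Algorithm 1 makes $4N^2T$ queries, and its output satisfies

$$\mathbb E\big[\|\boldsymbol u-\boldsymbol c\|\cdot|S(\boldsymbol u)-S(\boldsymbol c)|\big]\le10(1+\nu)\Lambda T^{-1/4}.\tag{4}$$

Appendix B contains the proof.

*Remark 1:* The number of samples in (4) does not depend on the dimension, and small noise costs only a logarithmic factor. With these few samples, the algorithm either comes close to $\boldsymbol u$ or leaves a residual that $h$ cannot tell from independent Gaussian noise.

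We apply Lemma 2 to a test that plants one known coordinate and records how well the decoder recovers it.

*Lemma 3:* (**Backward Step**): Suppose that a decoder of rate $\delta$ has expected $L$-loss at most $\lambda+o(1)$. For every $\delta'>\delta$, a reduction gives a decoder of rate $\delta'$ whose error satisfies

$$\mathbb E\,R_L\Big(\frac{\sigma^2+\mathrm{err}}{\delta}\Big)\le\lambda+o(1).\tag{5}$$

Here $L$ is assumed to be a polynomial, so that the reduction can evaluate it.

Appendix C contains the proof.

Inequality (5) guarantees a small error only with positive probability. The last lemma removes this limitation.

*Lemma 4:* (**Amplification**): Suppose that a decoder of rate $\delta$ has $\liminf_n\mathbb P(\mathrm{err}\le e)>0$. For every $\delta'>\delta$ and $\epsilon>0$, a reduction gives a decoder of rate $\delta'$ with $\mathbb P(\mathrm{err}\le e+\epsilon)\to1$.

Appendix D contains the proof.

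### B. The Optimal Error

For a closed class $\mathcal C$, let $V_L^\circ(\delta)$ be the infimum of $\limsup_n\mathbb E[L\text{-loss}]$ over its decoders of rate $\delta$. This is nonincreasing in $\delta$, since measurements can be ignored. Define

$$V_L(\delta)=\lim_{\delta'\downarrow\delta}V_L^\circ(\delta'),$$

and write $E(\delta)$ for the case of squared loss. The function $V_L$ is nonincreasing and right-continuous. It equals $V_L^\circ$ except at countably many rates.

Call a fixed point $e$ of $F_\delta$ *admissible* if $e=0$, or if there are points $e'<e$ arbitrarily close to $e$ with $F_\delta(e')>e'$. In particular, a positive fixed point with $F_\delta'(e)>1$ is not admissible.

*Theorem 1:* Assume the model of Section I-C, and let $\mathcal C$ be any closed class. For every $\delta>0$:

(a) $E(\delta)$ is an admissible fixed point of state evolution, so that

$$E(\delta)=\mathrm{mmse}\Big(\frac{\sigma^2+E(\delta)}{\delta}\Big).$$

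(b) For every loss $L$,

$$V_L(\delta)=R_L\Big(\frac{\sigma^2+E(\delta)}{\delta}\Big).$$

Appendix E contains the proof.

### C. Discussion of Theorem 1

Let $E_{\rm all}(\delta)$ be the optimal error over all decoders. Both $E_{\rm all}(\delta)$ and $E(\delta)$ are admissible fixed points, and $E_{\rm all}(\delta)\le E(\delta)\le e_{\rm AMP}(\delta)$. This gives the following.

*Corollary 1:* Suppose that at most one admissible fixed point of $F_\delta$ lies strictly below $e_{\rm AMP}(\delta)$. Then every closed class has either $E(\delta)=e_{\rm AMP}(\delta)$ or $E(\delta)=E_{\rm all}(\delta)$.

Under this condition there is no gradual tradeoff between error and running time. As $\alpha$ grows, the best error in time $\exp(O(n^\alpha))$ can only stay at the AMP value or jump to the information-theoretic value.

*Remark 2:* The number $(\sigma^2+E(\delta))/\delta$ is a single predictive measure of the kind sought in [1], here for the best decoders in a class. For binary signals, the losses $L(x,\hat x)=\kappa x(1-\hat x)+(1-\kappa)(1-x)\hat x$ with $\kappa\in[0,1]$ show that it fixes the optimal tradeoff between missed detections and false alarms.

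*Remark 3:* Theorem 1 applies to the class of all reductions to one given decoder, so it is a black-box statement. The reductions are nested, however, and the degree of the resulting polynomial depends on the target accuracy and on the increase in rate. We make no claim of practical efficiency.

## III. Binary Signal Recovery: From Partial to Exact Recovery

We now turn to the spectrum occupancy model, under the following conditions.

- **(B1)** $X\in\{0,1\}$, $0<\beta<1$ and $\mathbb P(X=1\mid\beta)=\beta$.
- **(B2)** The log-odds $\log(\beta/(1-\beta))$ are constant or have a log-concave density.
- **(B3)** In addition to (2), $\sigma_z^2=o(n/\log n)$.

Condition (B2) covers every i.i.d. Bernoulli signal, every Beta law for $\beta$, and $\beta$ uniform on any subinterval of $(0,1)$. Condition (B3) gives $\sigma=0$. Hence, for $e>0$,

$$\frac{F_\delta(e)}{e}=\frac{\Psi(\delta/e)}{\delta},\qquad\text{where }\Psi(s)=s\cdot\mathrm{mmse}(1/s).\tag{6}$$

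*Proposition 1:* Under (B1) and (B2), $\Psi$ is strictly log-concave on $(0,\infty)$ and tends to zero at both ends.

Appendix F contains the proof.

Put $\delta_{\rm AMP}=\max_s\Psi(s)$. For $\delta<\delta_{\rm AMP}$, Proposition 1 and (6) give exactly three fixed points, $0<e_{\rm mid}(\delta)<e_{\rm AMP}(\delta)$. For $\delta>\delta_{\rm AMP}$, the only fixed point is $0$. Let $\delta_{\mathcal C}$ be the infimum of the rates at which some decoder in $\mathcal C$ has $\mathbb P(\hat{\boldsymbol x}=\boldsymbol x^*)\to1$.

*Theorem 2:* Assume (B1)–(B3), and let $\mathcal C$ be a closed class.

(a) We have $\delta_{\mathcal C}\le\delta_{\rm AMP}$. For every $0<\delta<\delta_{\mathcal C}$ and every loss $L$,

$$V_L(\delta)=R_L\big(e_{\rm AMP}(\delta)/\delta\big).$$

(b) Suppose that a decoder in $\mathcal C$ of rate $\delta$ satisfies one of the following:

- $\liminf_n\mathbb P(\mathrm{err}\le e)>0$ for some $e<e_{\rm AMP}(\delta)$;
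- $\limsup_n\mathbb E[L\text{-loss}]<R_L(e_{\rm AMP}(\delta)/\delta)$ for some loss $L$.

Then, for every $\delta'>\delta$, some decoder in $\mathcal C$ of rate $\delta'$ recovers $\boldsymbol x^*$ exactly with probability tending to one.

Appendix G contains the proof.

*Remark 4:* Between $e_{\rm mid}$ and $e_{\rm AMP}$ we have $F_\delta(e)>e$, so forward steps would erase a small advantage over AMP. Backward steps enlarge it and drive the error toward $e_{\rm mid}$. A slight increase in rate then raises $e_{\rm mid}$ above the current error, and forward steps drive the error toward zero. A bit-flipping iteration removes the remaining errors.

*Remark 5:* With $L(x,\hat x)=|x-\hat x|$, Theorem 2 gives a precise form to the idea behind bPRL1. Partial support recovery can be converted into exact recovery as soon as its bit error rate is below that of AMP by a fixed margin. For $\delta<\delta_{\mathcal C}$, no larger bit error rate can serve as such a benchmark. By part (a), every larger one is attained at rates just above $\delta$, where exact recovery is impossible in $\mathcal C$.

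## IV. Conclusions

For bounded i.i.d. priors, proportional Gaussian measurements and at least inverse-polynomial noise, the optimal performance of every closed class of decoders is described by a fixed point of state evolution. Under (B1)–(B3), the conjectured polynomial-time optimality of AMP at all rates below $\delta_{\rm AMP}$ is therefore equivalent to the hardness of exact recovery at those rates. That hardness remains unproved. Our reductions rely on rotation invariance, and other matrix ensembles remain open.

## Appendix A: Proof of Lemma 1

Put $m=\lfloor\delta n\rfloor$, $M=\lfloor\delta'n\rfloor$ and $\tau=(\sigma^2+e)/\delta>0$. Choose a scalar estimator $\psi$ whose risk at $\tau$ is at most $R_L(\tau)+\epsilon$. Since $L$ is bounded and continuous, $\psi$ may be taken constant on finitely many rectangles.

For each $i$, eliminate $\{i\}$. The first $M-1$ rows then measure $\boldsymbol x^*_{-i}$, and the last row reads

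$$y'=\|\mathbf A_i\|x_i^*+\langle\boldsymbol a,\boldsymbol x^*_{-i}\rangle+z'.$$

Plant $\{i\}$ in the first $m$ rows and run the decoder, obtaining $\hat{\boldsymbol x}$. The pair $(\boldsymbol a,z')$ is independent of this run. Therefore

$$Y_i:=\frac{y'-\langle\boldsymbol a,\hat{\boldsymbol x}_{-i}\rangle}{\|\mathbf A_i\|}=x_i^*+\sqrt{\tau_i}\,G,\qquad \tau_i=\frac{\sigma_z^2+\|\boldsymbol x^*_{-i}-\hat{\boldsymbol x}_{-i}\|^2}{\|\mathbf A_i\|^2}.$$

Since $\|\mathbf A_i\|^2/n\to\delta'>\delta$, we have $\mathbb P(\tau_i\le\tau)\to1$.

Let $\hat\tau_i$ be the mean squared residual of $\hat{\boldsymbol x}_{-i}$ on the $K=M-m-1$ unused rows, divided by $\|\mathbf A_i\|^2$. Then $\hat\tau_i/\tau_i$ has the law of $\chi^2_K/K$. Add to $Y_i$ new Gaussian noise of variance $(\tau-\hat\tau_i)_+$, and apply $\psi(\cdot,\beta_i)$.

The pair $(\tau_i,\hat\tau_i)$ is independent of $(x_i^*,\beta_i,G)$, and the total noise variance tends to $\tau$ in probability, uniformly in $i$. The joint law of $x_i^*$, $\beta_i$ and the input to $\psi$ thus converges in total variation to that of the scalar channel. This proves the lemma. ∎

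## Appendix B: Proof of Lemma 2

We show that a gap between $S(\boldsymbol u)$ and $S(\boldsymbol c_j)$ forces progress in step $j$, and then that the total progress is bounded.

*Interpolation.* Condition on $\boldsymbol c_j$ and put $\boldsymbol v=\boldsymbol u-\boldsymbol c_j$. Let $r=t-\langle\boldsymbol a,\boldsymbol c_j\rangle=\langle\boldsymbol a,\boldsymbol v\rangle+\nu G$, and define

$$h_\varphi=h\big(\boldsymbol a_\varphi,\langle\boldsymbol a_\varphi,\boldsymbol c_j\rangle+r\big),\qquad P(\varphi)=\mathbb E\,h_\varphi.$$

Then $P(0)=S(\boldsymbol u)$ and $P(\pi/2)=S(\boldsymbol c_j)$. For fixed $\varphi$, set

$$\boldsymbol g=\mathbb E[h_\varphi\boldsymbol a'\mid\boldsymbol a,t],\qquad \mathbf H=\mathbb E[h_\varphi(\boldsymbol a'\boldsymbol a'^T-\mathbf I)\mid\boldsymbol a,t],\qquad \mathbf Q=\boldsymbol g\boldsymbol g^T+\tfrac12\mathbf H^2.$$

The matrix $\mathbf Q$ is positive semidefinite. Bessel's inequality for the Hermite polynomials of degrees one and two gives

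$$\|\boldsymbol g\|^2+\tfrac12\|\mathbf H\|_F^2\le1.\tag{7}$$

Suppose $\boldsymbol v\ne\mathbf 0$. Put $\boldsymbol d=\boldsymbol v/\|\boldsymbol v\|$, $\alpha=\langle\boldsymbol a,\boldsymbol d\rangle$ and $\alpha'=\langle\boldsymbol a',\boldsymbol d\rangle$. The component of $\boldsymbol a_\varphi$ orthogonal to $\boldsymbol d$ is independent of $(\alpha,\alpha',r)$, and its law does not depend on $\varphi$. Integrating it out gives

$$P(\varphi)=\mathbb E\,\bar h(\alpha\cos\varphi+\alpha'\sin\varphi,\ r)$$

for a bounded function $\bar h$ that does not depend on $\varphi$.

Given $(\alpha,r)$, the first argument has law $\mathcal N(\alpha\cos\varphi,\sin^2\varphi)$. The logarithmic derivative of this density in $\varphi$ is $(\alpha'^2-1)\cot\varphi-\alpha\alpha'$. Hence, for $0<\varphi\le\pi/2$,

$$P'(\varphi)=\cot\varphi\;\mathbb E[\boldsymbol d^T\mathbf H\boldsymbol d]-\mathbb E[\alpha\langle\boldsymbol g,\boldsymbol d\rangle].$$

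By the Cauchy–Schwarz inequality,

$$\|\boldsymbol v\|\,|P'(\varphi)|\le\cot\varphi\,\big(\mathbb E\|\mathbf H\boldsymbol v\|^2\big)^{1/2}+\big(\mathbb E\langle\boldsymbol g,\boldsymbol v\rangle^2\big)^{1/2}\le\frac{\sqrt2}{\sin\varphi}\big(\mathbb E\,\boldsymbol v^T\mathbf Q\boldsymbol v\big)^{1/2}.\tag{8}$$

*Small angles.* Replacing $r$ by $\langle\boldsymbol a_\varphi,\boldsymbol v\rangle+\nu G$ turns $P(\varphi)$ into $P(0)$. Given $(\boldsymbol a,\boldsymbol a')$, this shifts the mean of a Gaussian variable of variance $\nu^2$. Since $\|\boldsymbol v\|\le2$, the total variation bound for such a shift gives

$$|P(\varphi)-P(0)|\le\frac{\mathbb E|\langle\boldsymbol a-\boldsymbol a_\varphi,\boldsymbol v\rangle|}{\nu\sqrt{2\pi}}\le\frac{\varphi}{\nu}.$$

At $\varphi_0=2\arctan2^{-\Lambda}$, this is at most $1/T$.

Now integrate (8) over $[\varphi_0,\pi/2]$. We have $d\varphi/\sin\varphi=d\zeta/\zeta$, and the density of $\zeta$ in Algorithm 1 is at least $1/(\Lambda\zeta)$ on $[2^{-\Lambda},1]$. Jensen's inequality yields

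$$\|\boldsymbol v\|\,|S(\boldsymbol u)-S(\boldsymbol c_j)|\le\frac2T+\sqrt2\,\Lambda\big(\mathbb E[\boldsymbol v^T\mathbf Q\boldsymbol v\mid\boldsymbol c_j]\big)^{1/2},\tag{9}$$

where the expectation now includes $\varphi$. This also holds when $\boldsymbol v=\mathbf 0$.

*Progress.* Given $(\boldsymbol c_j,\boldsymbol a,t,\varphi)$, the two batches are independent and unbiased, so $\hat{\mathbf Q}$ has mean $\mathbf Q$. Put $Z_i=\|\hat{\boldsymbol g}_i\|^2+\frac12\|\hat{\mathbf H}_i\|_F^2$. By (7), its conditional mean is at most

$$1+\frac{N+N(N+1)/2}{2N^2}\le2.$$

Since $\|\hat{\mathbf Q}\|_F^2\le Z_1Z_2$, it follows that $\mathbb E\|\hat{\mathbf Q}\|_F^2\le4$.

Let $\tilde r=\tilde t-\langle\tilde{\boldsymbol a},\boldsymbol c_j\rangle$. Given $\boldsymbol c_j$ and $\hat{\mathbf Q}$, the vector $\tilde r\tilde{\boldsymbol a}$ has mean $\boldsymbol v$. Gaussian fourth moments bound the mean of $\tilde r^2\|\hat{\mathbf Q}\tilde{\boldsymbol a}\|^2$ by $3(4+\nu^2)\|\hat{\mathbf Q}\|_F^2$. Projection onto the unit ball does not increase the distance to $\boldsymbol u$. Writing $\boldsymbol v_j$ and $\mathbf Q_j$ for the quantities in step $j$, we obtain

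$$\mathbb E\|\boldsymbol v_{j+1}\|^2\le\mathbb E\|\boldsymbol v_j\|^2-\frac{2}{\sqrt T}\,\mathbb E[\boldsymbol v_j^T\mathbf Q_j\boldsymbol v_j]+\frac{12(4+\nu^2)}{T}.$$

Summing over $j$ and using $\|\boldsymbol v_0\|\le1$,

$$\frac1T\sum_{j<T}\mathbb E[\boldsymbol v_j^T\mathbf Q_j\boldsymbol v_j]\le\frac{49+12\nu^2}{2\sqrt T}\le\frac{25(1+\nu)^2}{\sqrt T}.$$

Averaging (9) therefore bounds the left side of (4) by $2/T+5\sqrt2(1+\nu)\Lambda T^{-1/4}$. This implies (4). ∎

## Appendix C: Proof of Lemma 3

Precede the decoder by a random permutation of the coordinates, and undo the permutation on its output. The expected loss at coordinate $n$ then equals the expected $L$-loss.

Put $m=\lfloor\delta n\rfloor$ and $T=\lfloor\sqrt n\rfloor$. For large $n$, rate $\delta'$ provides $m+2T$ measurements. Eliminate $\{n\}$ from them, and call the first $m-1$ resulting measurements $(\mathbf A^\circ,\boldsymbol y^\circ)$. After their responses are divided by $\sqrt n$, the other $2T$ are independent samples in the sense of Lemma 2, with

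$$N=n-1,\qquad \boldsymbol u=\boldsymbol x^*_{-n}/\sqrt n,\qquad \nu=\sigma_n.$$

*The test.* On a query $(\boldsymbol a,t)$, draw independently $(X,\beta)\sim\pi$, a variable $b>0$ with $b^2\sim\chi_m^2$, and a Haar orthogonal $m\times m$ matrix $\mathbf O$. Run the decoder on

$$\mathbf A'=\mathbf O\begin{bmatrix}\mathbf A^\circ&\mathbf 0\\ \boldsymbol a^T&b\end{bmatrix},\qquad \boldsymbol y'=\mathbf O\begin{bmatrix}\boldsymbol y^\circ\\ \sqrt n\,t+bX\end{bmatrix},\qquad \boldsymbol\beta'=(\boldsymbol\beta_{-n},\beta),$$

and return $L(X,\hat x_n)$. Conditionally on $(\mathbf A^\circ,\boldsymbol y^\circ,\boldsymbol x^*,\boldsymbol\beta)$, this is an oracle for a fixed function $h$. Define $S$ by (3).

*True samples.* Suppose that $(\boldsymbol a,t)$ is a new sample. Given $\mathbf O$ and $b$, the first $n-1$ columns of $\mathbf A'$ and the noise have their model law. The last column is $b$ times a uniform unit vector, so it is standard Gaussian and independent of them. The decoder thus receives an exact instance of (1) with signal $(\boldsymbol x^*_{-n},X)$. Hence

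$$\mathbb E\,S(\boldsymbol u)\le\lambda+o(1).\tag{10}$$

*Simulated samples.* Fix $\boldsymbol c$ and draw the query as in (3). Condition on everything except $X$, $\beta$ and the variable $G$ in (3). The decoder's output is then a function of $\beta$ and

$$X+b^{-1}\sqrt{n(\sigma_n^2+\|\boldsymbol u-\boldsymbol c\|^2)}\;G.$$

It cannot beat the scalar Bayes risk. Put $\varrho(e)=R_L((\sigma^2+e)/\delta)$. Since $b^2/n\to\delta$ in probability and $R_L$ is bounded and continuous,

$$S(\boldsymbol c)\ge\mathbb E_b\,R_L\Big(\frac{n(\sigma_n^2+\|\boldsymbol u-\boldsymbol c\|^2)}{b^2}\Big)\ge\varrho(\|\boldsymbol u-\boldsymbol c\|^2)-o(1).\tag{11}$$

The $o(1)$ is deterministic and uniform over $\boldsymbol u$ and $\boldsymbol c$ in the unit ball. In particular, $S(\boldsymbol u)\ge\varrho(0)-o(1)$.

*Conclusion.* Let $\boldsymbol c$ be the output of Algorithm 1, and fix $\kappa>0$. When $\|\boldsymbol u-\boldsymbol c\|\le\kappa$, use the last bound on $S(\boldsymbol u)$. Otherwise use (11). In both cases,

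$$\varrho(\|\boldsymbol u-\boldsymbol c\|^2)\le S(\boldsymbol u)+\varrho(\kappa^2)-\varrho(0)+\frac{\|\boldsymbol u-\boldsymbol c\|\,|S(\boldsymbol u)-S(\boldsymbol c)|}{\kappa}+o(1).$$

By (2), $\Lambda=O(\log n)$, so Lemma 2 shows that the fraction has mean $o(1)$. Take expectations, use (10), and let $n\to\infty$ and then $\kappa\to0$. This gives $\limsup_n\mathbb E\,\varrho(\|\boldsymbol u-\boldsymbol c\|^2)\le\lambda$.

Output $(\sqrt n\,\boldsymbol c,0)$, clipped to $[0,1]^n$. Its error is at most $\|\boldsymbol u-\boldsymbol c\|^2+1/n$, which proves (5). ∎

## Appendix D: Proof of Lemma 4

We rerandomize both the matrix and the signal. For a function $f$ on $\mathbb R^{m\times N}$ and $M\ge m$, define

$$\mathcal T_{m,M}f(\mathbf X)=\mathbb E_{\mathbf U}f(\mathbf U\mathbf X),\qquad\mathbf X\in\mathbb R^{M\times N},$$

where $\mathbf U$ consists of $m$ rows of a Haar orthogonal $M\times M$ matrix. All matrix spaces carry the standard Gaussian measure. These operators preserve means and satisfy $\mathcal T_{m,M}=\mathcal T_{m',M}\mathcal T_{m,m'}$.

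*Lemma 5:* For $p,\gamma,\eta\in(0,1/2)$ there is $\theta>0$ with the following property. For all large $m$, all $N$, and all measurable $f:\mathbb R^{m\times N}\to[0,1]$ with $\mathbb Ef\ge p$,

$$\mathbb P(\mathcal T_{m,M}f<\theta)\le\gamma,\qquad M=\lceil(1+\eta)m\rceil.$$

The proof compares $\mathcal T$ with the Gaussian noise operator. Related comparisons appear in [23], [24], and the rotation argument in Step 3 is from [25].

*Proof. Step 1: invariant tensors.* Let $K\ge2$ and $d\ge1$, and let $t\in(\mathbb R^K)^{\otimes d}$ be invariant under $O(K)$. Let $t_0$ and $t_2$ be its restrictions to the index tuples in which $K$ occurs zero times and exactly twice. We claim that

$$\|t_0\|^2\le\Big(1-\frac{d}{2K+3d}\Big)\|t\|^2.\tag{12}$$

Fix $i\in[K-1]^d$ and a slot $k$. Differentiate the invariance under rotations of the $(i_k,K)$-plane, and evaluate at $i$ with slot $k$ replaced by $K$. This gives

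$$t(i)=\sum_{l\ne k:\ i_l=i_k}t(i^{kl}),$$

where $i^{kl}$ has both slots $k$ and $l$ replaced by $K$. Apply Cauchy–Schwarz and sum over $i$ and $k$.

A tuple $j$ with two entries equal to $K$ arises from two ordered pairs $(k,l)$ and from each value $a=i_k\in[K-1]$. The corresponding Cauchy–Schwarz factor is one plus the multiplicity of $a$ in $j$. These factors sum over $a$ to $K+d-3$. Thus

$$d\|t_0\|^2\le2(K+d-3)\|t_2\|^2\le2(K+d)(\|t\|^2-\|t_0\|^2),$$

which is (12).

*Step 2: contraction.* The operators $\mathcal T$ preserve Hermite degree. Let $f$ on $\mathbb R^{(K-1)\times N}$ have pure degree $d\ge1$, and put $F=\mathcal T_{K-1,K}f$. Then $F$ is invariant under left multiplication by $O(K)$. If $\mathbf X'$ denotes the first $K-1$ rows of $\mathbf X$, this invariance gives

$$\|F\|_2^2=\mathbb E[F(\mathbf X)f(\mathbf X')]\le\|\mathbb E[F\mid\mathbf X']\|_2\,\|f\|_2.$$

Identify $F$ with its Hermite coefficient tensor in $(\mathbb R^K\otimes\mathbb R^N)^{\otimes d}$. Each slice with fixed column indices is $O(K)$-invariant. Conditioning on $\mathbf X'$ deletes the entries that involve row $K$. So (12) yields $\|F\|_2^2\le(1-d/(2K+3d))\|f\|_2^2$.

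For $K\le M$, this factor is at most $\exp(-\min\{1,d/M\}/5)$. Let $f_d$ be the Hermite components of a general $f\in L^2$. Whenever $m'+s\le M$, we conclude that

$$\|\mathcal T_{m',m'+s}f\|_2^2\le\sum_de^{-sd/(5M)}\|f_d\|_2^2+e^{-s/5}\|f\|_2^2.\tag{13}$$

*Step 3: expansion.* Fix an integer $\ell\ge2$. Put $s=\lceil13M/\ell^2\rceil$ and $\rho=\cos(\pi/(2\ell))$, so that $e^{-s/(5M)}\le\rho$. Let $\mathcal G\subset\mathbb R^{m'\times N}$ have measure $\mu\in[p/2,1-\gamma/2]$.

For independent Gaussian matrices $\mathbf X,\mathbf Y$, put $\mathbf X_j=\mathbf X\cos\frac{j\pi}{2\ell}+\mathbf Y\sin\frac{j\pi}{2\ell}$. Consecutive matrices have correlation $\rho$, while $\mathbf X_0$ and $\mathbf X_\ell$ are independent. By a union bound,

$$\mu(1-\mu)\le\ell\,\mathbb P(\mathbf X_0\in\mathcal G,\mathbf X_1\notin\mathcal G)=\ell\Big(\mu-\sum_d\rho^d\|(1_{\mathcal G})_d\|_2^2\Big).$$

Put $F=\mathcal T_{m',m'+s}1_{\mathcal G}$ and $\kappa=p\gamma/(8\ell)$. By (13), $\mathbb E[F(1-F)]\ge2\kappa-e^{-s/5}\ge\kappa$ for large $m$. Since $2F-F^2\le\min\{1,2F\}$,

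$$\mathbb P(F>\kappa/4)\ge\mathbb E[2F-F^2]-\kappa/2\ge\mu+\kappa/2.$$

*Step 4: iteration.* Start from $\mathcal G=\{f>p/2\}$, which has measure at least $p/2$. Repeatedly replace $\mathcal G$ by $\{F>\kappa/4\}$. Within $J=\lceil2/\kappa\rceil$ steps its measure exceeds $1-\gamma/2$. These steps add at most $Js$ rows. Since $J=O(\ell)$, we have $Js\le\eta m$ if $\ell$ is a large constant and $m$ is large.

We end at some $m'\le M$ with $\mathcal T_{m,m'}f\ge(p/2)(\kappa/4)^J1_{\mathcal G}$. By Markov's inequality, $\mathcal T_{m',M}1_{\mathcal G}\ge1/2$ with probability at least $1-\gamma$. Take $\theta=(p/4)(\kappa/4)^J$. ∎

For the signal we use reverse hypercontractivity [26]; see also [27]. Let $\xi$ have independent coordinates, and obtain $\xi'$ by resampling each coordinate independently with probability $\eta$. Then every bounded measurable $f\ge0$ satisfies

$$\mathbb E\log\mathbb E[f(\xi')\mid\xi]\ge\eta^{-1}\log\mathbb E[f(\xi)^\eta].\tag{14}$$

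*Proof of Lemma 4.* Choose $\eta<\min\{\epsilon/4,1/2\}$ with $(1+\eta)\delta+3\eta<\delta'$. Put $m=\lfloor\delta n\rfloor$ and $M=\lceil(1+\eta)m\rceil$. Reserve $K=\lfloor\eta n\rfloor$ rows for validation, and repeat the following $n$ times on the other rows.

1. Include each index in $\mathcal B$ independently with probability $\eta$. Skip the round if $|\mathcal B|>2\eta n$. This happens in some round with probability $o(1)$.
2. Eliminate $\mathcal B$, keep $M$ rows, and plant $\mathcal B$. Call the result $(\mathbf A',\boldsymbol y',\boldsymbol\beta')$.
3. Run the decoder on $(\mathbf U\mathbf A',\mathbf U\boldsymbol y',\boldsymbol\beta')$ for $n$ independent draws of $\mathbf U$.

Among the at most $n^2$ candidates, output the one with the smallest validation residual.

Write $\xi=(\boldsymbol x^*,\boldsymbol\beta)$ and $q(\xi)=\mathbb P(\mathrm{err}\le e\mid\xi)$ for the given decoder. For some $p\in(0,1/2)$ and all large $n$, we have $\mathbb Eq\ge2p$. So $\mathcal A=\{q\ge p\}$ has probability at least $p$. Apply (14) to $1_{\mathcal A}$. Markov's inequality shows that $\mathbb P(\xi'\in\mathcal A\mid\xi)\ge n^{-1/2}$ with probability $1-O(1/\log n)$. With probability tending to one, some round therefore produces a signal $\xi'\in\mathcal A$.

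Consider the first such round. Its choice depends only on $\xi$, the sets $\mathcal B$ and the planted pairs. Conditionally on these, its matrix and noise form a standard Gaussian matrix $[\mathbf A',\boldsymbol z'/\sigma_z]$. Let $f$ be the probability that the decoder has error at most $e$ on the signal $\xi'$, as a function of an $m\times(n+1)$ matrix of this form. Then $\mathbb Ef\ge p$.

By Lemma 5, one of the $n$ runs in that round succeeds with probability at least $1-\gamma-(1-\theta)^n$. Since $\gamma$ is arbitrary, this probability tends to one. A successful candidate has error at most $e+2\eta$ for $\boldsymbol x^*$.

Finally, the squared validation residual of a candidate, divided by $nK$, is $(\sigma_n^2+\mathrm{err})\chi_K^2/K$. With probability tending to one, it is within $o(1)$ of $\sigma_n^2+\mathrm{err}$ for all candidates. The output then has error at most $e+\epsilon$. ∎

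## Appendix E: Proof of Theorem 1

Both $V_L$ and $R_L$ are 1-Lipschitz in $L$ for the uniform norm. By Bernstein approximation, we may assume that $L$ is a polynomial.

*Upper bound in (b).* Fix $\epsilon>0$ and $\delta<\delta_1<\delta_2<\delta_3$. Some decoder in $\mathcal C$ of rate $\delta_1$ has expected error at most $E(\delta)+\epsilon+o(1)$. By Markov's inequality, $\liminf_n\mathbb P(\mathrm{err}\le E(\delta)+2\epsilon)>0$. Lemma 4 gives a decoder of rate $\delta_2$ with $\mathbb P(\mathrm{err}\le E(\delta)+3\epsilon)\to1$. Lemma 1 then gives

$$V_L^\circ(\delta_3)\le R_L\Big(\frac{\sigma^2+E(\delta)+3\epsilon}{\delta}\Big)+\epsilon.$$

Let $\epsilon\to0$ and $\delta_3\downarrow\delta$.

*Lower bound in (b).* Suppose that $V_L(\delta)<R_L((\sigma^2+E(\delta))/\delta)$. Since $R_L$ is continuous and $E$ is right-continuous, there are $\delta<\delta_1<\delta_2$ and $\epsilon>0$ with

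$$V_L(\delta)+\epsilon<R_L\Big(\frac{\sigma^2+e}{\delta_1}\Big),\qquad e=(E(\delta_2)-\epsilon)_+.\tag{15}$$

Take a decoder in $\mathcal C$ of rate $\delta_1$ with expected $L$-loss at most $V_L(\delta)+\epsilon/2+o(1)$. Lemma 3 gives a decoder of rate $\delta_2$ with

$$\mathbb E\,R_L\Big(\frac{\sigma^2+\mathrm{err}}{\delta_1}\Big)\le V_L(\delta)+\frac\epsilon2+o(1).$$

The function $R_L$ is nonnegative and nondecreasing, so (15) forces $\liminf_n\mathbb P(\mathrm{err}<e)>0$. In particular $e>0$, and thus $e=E(\delta_2)-\epsilon$. But Lemma 4 now gives $E(\delta_2)\le e$, a contradiction.

*Part (a).* The fixed-point equation is (b) for squared loss. It remains to check admissibility when $E(\delta)>0$. In this case $X$ is not a function of $\beta$, and $\mathrm{mmse}$ is strictly increasing. Indeed, by [28],

$$\frac{d}{ds}\,\mathrm{mmse}(1/s)=-\mathbb E\big[\mathrm{Var}(X\mid X+G/\sqrt s,\ \beta)^2\big]<0.$$

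Let $\delta_j\downarrow\delta$ and $e_j=E(\delta_j)$. Then $e_j\le E(\delta)$ and $e_j\to E(\delta)$. For large $j$ we have $e_j>0$, so

$$F_\delta(e_j)>F_{\delta_j}(e_j)=e_j.$$

This also shows that $e_j\ne E(\delta)$. Hence $E(\delta)$ is admissible. ∎

## Appendix F: Proof of Proposition 1

In the channel $Y=X+G/\sqrt s$, the log-likelihood ratio $\ell=s(Y-1/2)$ has density $p_1=\mathcal N(s/2,s)$ under $X=1$ and $p_0=\mathcal N(-s/2,s)$ under $X=0$. With $\lambda=\log(\beta/(1-\beta))$,

$$\mathrm{mmse}(1/s)=\mathbb E_\beta\int\frac{\beta(1-\beta)p_0p_1}{\beta p_1+(1-\beta)p_0}\,d\ell=\frac{e^{-s/8}}{\sqrt{2\pi s}}\int w(\ell)\,e^{-\ell^2/(2s)}\,d\ell,$$

where

$$w(\ell)=\mathbb E_\lambda\frac{1}{4\cosh(\lambda/2)\cosh((\ell+\lambda)/2)}.$$

The function $1/\cosh$ is log-concave, and marginals of log-concave functions are log-concave [29]. By (B2), $w$ is therefore log-concave.

Let $\langle\cdot\rangle$ denote the average under the density proportional to $w(\ell)e^{-\ell^2/(2s)}$. Its potential has second derivative at least $1/s$. The Brascamp–Lieb inequality [29] thus gives $\mathrm{Var}(f)\le s\langle f'^2\rangle$, and in particular $\mathrm{Var}(\ell^2)\le4s\langle\ell^2\rangle$. Differentiating twice,

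$$(\log\Psi)''(s)=-\frac1{2s^2}-\frac{\langle\ell^2\rangle}{s^3}+\frac{\mathrm{Var}(\ell^2)}{4s^4}\le-\frac1{2s^2}<0.$$

The two limits follow from $\Psi(s)\le s/4$ and, since $w\le1/4$, from $\Psi(s)\le se^{-s/8}/4$. ∎

## Appendix G: Proof of Theorem 2

By Proposition 1 and (6), a positive fixed point other than $e_{\rm AMP}(\delta)$ exists only for $\delta<\delta_{\rm AMP}$, and it is $e_{\rm mid}(\delta)$. We have $F_\delta(e)<e$ for all $0<e<e_{\rm mid}(\delta)$, so this point is not admissible. Theorem 1 gives

$$E(\delta)\in\{0,\ e_{\rm AMP}(\delta)\}.\tag{16}$$

We next show that $E(\delta)=0$ implies exact recovery at every rate $\delta'>\delta$. Put $m=\lfloor\delta'n\rfloor$. By the restricted isometry property of Gaussian matrices [30], there is $\epsilon=\epsilon(\delta')>0$ such that, with probability tending to one,

$$\|\mathbf A_{\mathcal J}^T\mathbf A_{\mathcal J}/m-\mathbf I\|\le1/8\qquad\text{for all }|\mathcal J|\le8\epsilon n.\tag{17}$$

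By (B3) and a Gaussian union bound, $\|\mathbf A^T\boldsymbol z/m\|_\infty<1/4$ with probability tending to one.

Since $E(\delta)=0$, Markov's inequality and Lemma 4 give a decoder of rate $\delta'$ with $\mathbb P(\mathrm{err}\le\epsilon)\to1$. Rounding its output leaves at most $4\epsilon n$ wrong bits. Starting from this binary vector, iterate

$$\hat{\boldsymbol x}\leftarrow\mathbf 1\big\{\hat{\boldsymbol x}+\mathbf A^T(\boldsymbol y-\mathbf A\hat{\boldsymbol x})/m\ge1/2\big\}.$$

Let $\mathcal E$ be the current set of wrong bits, and put $\boldsymbol r=(\mathbf I-\mathbf A^T\mathbf A/m)(\hat{\boldsymbol x}-\boldsymbol x^*)$. The vector being thresholded is $\boldsymbol x^*+\boldsymbol r+\mathbf A^T\boldsymbol z/m$. A bit can therefore be wrong after the update only if $|r_i|\ge1/4$.

If $\mathcal E$ is empty, it stays empty. Otherwise, let $\mathcal E'$ be any set of at most $|\mathcal E|$ bits that are wrong after the update. Applying (17) to $\mathcal E\cup\mathcal E'$ gives

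$$|\mathcal E'|/16\le\|\boldsymbol r_{\mathcal E'}\|^2\le|\mathcal E|/64.$$

So the number of wrong bits falls by a factor of at least four in each iteration, and $O(\log n)$ iterations recover $\boldsymbol x^*$. Since (17) is uniform in $\mathcal J$, the dependence of the starting point on $\mathbf A$ does not matter.

For $\delta>\delta_{\rm AMP}$, the only fixed point is zero, so $\delta_{\mathcal C}\le\delta_{\rm AMP}$. For $\delta<\delta_{\mathcal C}$, the preceding argument rules out $E(\delta)=0$. Then (16) and Theorem 1(b) prove (a).

In (b), the first hypothesis gives $E(\delta)\le e<e_{\rm AMP}(\delta)$ by Lemma 4. The second gives $E(\delta)\ne e_{\rm AMP}(\delta)$ by Theorem 1(b). In either case (16) yields $E(\delta)=0$, and exact recovery follows at every larger rate. ∎

## References

[1] J. Zhang, U. Mitra, K.-W. Huang, and N. Michelusi, "Support recovery from noisy random measurements via weighted ℓ₁ minimization," *IEEE Trans. Signal Process.*, vol. 66, 2018.

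[2] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted ℓ₁ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Analyzing weighted ℓ₁ minimization for sparse recovery with nonuniform sparse models," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[5] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

[6] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, vol. 106, 2009.

[7] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

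[8] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices," *J. Stat. Mech.*, 2012.

[9] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, vol. 116, 2019.

[12] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

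[14] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996.

[15] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[16] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

[17] S. Hirahara and N. Shimizu, "Hardness self-amplification: Simplified, optimized, and unified," in *Proc. STOC*, 2023.

[18] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," preprint, 2025.

[19] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," in *Proc. STOC*, 1989.

[20] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of ring-LWE for any ring and modulus," in *Proc. STOC*, 2017.

[21] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostically learning multi-index models with queries," in *Proc. FOCS*, 2024.

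[22] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. IEEE Conf. Comput. Complexity*, 2009.

[23] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[24] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, "Product mixing in compact Lie groups," arXiv:2401.15456.

[25] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," in *Proc. IEEE Conf. Comput. Complexity*, 2012.

[26] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[27] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Statist. Learn.*, vol. 2, 2020.

[28] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

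[29] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[30] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.
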